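# A Sharp Lower Bound on the Resampling Cost of the Truncated-Gaussian Natural Gradient Flow on Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akimoto and Shirakawa derived the natural gradient for Gaussian distributions truncated by resampling. They proved linear convergence on a spherical function centered on the boundary of one linear constraint, and left other weights and other constraints for future study. We show a limit of this approach that no monotone choice of weights removes. We minimize the axial coordinate over a symmetric convex cone in $\mathbb R^d$, $d\ge2$; an example is $\min\sum_i x_i$ subject to $x\ge0$. The natural gradient flow starts from a Gaussian that shares the symmetry of the cone. For every monotone weight scheme, even an adaptive one, a draw from the Gaussian at any time is feasible and $\varepsilon$-optimal with probability $O(\varepsilon^{\kappa})$, where $\kappa=(d^2-1)/(d+3)>d-3$. A Gaussian that is never updated achieves $\Theta(\varepsilon^d)$. The exponent $\kappa$ is optimal in every dimension, and the bound fails if non-monotone weights are allowed.

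## 1 Introduction

The rank-$\mu$ update of the covariance matrix adaptation evolution strategy is a natural gradient step on the manifold of Gaussian distributions. Information-geometric optimization (IGO) extends this principle to other families [11]. When infeasible points are rejected and drawn again, the candidate solutions follow a truncated Gaussian. Akimoto and Shirakawa [3] therefore proposed to take the natural gradient on the manifold of truncated Gaussians.

Their convergence theorem concerns a spherical function whose center lies on the boundary of a half-space, with the volume-based weight of [1]. In the infinite-population model, the mean and the covariance matrix converge at the same linear rate, and the condition number tends to one. Hence the probability of drawing a feasible point tends to $1/2$. They observed that other weights perform worse, and named two directions for further work: the weight scheme, and more general constraints.

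Resampling has also been studied for isotropic evolution strategies, under one linear constraint by Chotard, Auger and Hansen [6] and on cones with a linear objective by Arnold [4]. Convergence results for IGO, such as [2] for the flow and [7] for finite steps, concern untruncated Gaussians. We know of no earlier lower bound for the truncated natural gradient that holds over a whole class of weights.

In this paper we treat both directions together. We minimize the axial coordinate over a symmetric cone in dimension $d\ge2$ and follow the natural gradient flow, which models small learning rates. As in the infinite-population simulations of [3], the initial Gaussian shares the symmetry of the problem. The cost is the number of Gaussian draws, feasible or not. Let

$$\kappa=\frac{d^2-1}{d+3}=d-3+\frac{8}{d+3}.$$

In this setting we prove the following.

- Every monotone weight scheme needs $\Omega(\varepsilon^{-\kappa})$ draws to find a feasible $\varepsilon$-optimal point (Theorem 1). Two linear constraints already force $\Omega(\varepsilon^{-3/5})$ draws.
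- Every exponent larger than $\kappa$ is achieved by some monotone scheme (Theorem 2). The weight used in [3] needs $\Omega(\varepsilon^{-(d-1)})$ draws (Proposition 1).
- A non-monotone scheme converges linearly with a constant acceptance probability (Proposition 2). Thus the Gaussian family itself is not the obstacle.

The reason for the lower bound is that monotone weights contract the Gaussian too slowly along the level sets. Near the apex it becomes much wider than the cone.

Section 2 defines the problem and the flow. Section 3 reduces the flow to three moments and proves the main inequality. Section 4 derives the lower bound and the two constructions. Section 5 discusses their scope.

**Notation.** We write $x=(s,z)\in\mathbb R\times\mathbb R^{d-1}$, and $|K|$ for the volume of $K\subset\mathbb R^{d-1}$. The nondegenerate Gaussian with parameter $\theta=(m,C)$ is $P_\theta$, and $\bar P_\theta$ is its truncation to the feasible set. Expectations and covariances refer to $\bar P_\theta$ unless stated otherwise.

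## 2 IGO Flow with Resampling

**Formulation.** Let $K\subset\mathbb R^{d-1}$ be a compact convex set with the origin in its interior. We minimize $f(x)=g(s)$, where $g$ is strictly increasing, over

$$\mathrm X=\{(s,z): s\ge0,\ z\in sK\}.$$

The target set is $\mathrm X_\varepsilon=\{x\in\mathrm X:s\le\varepsilon\}$. The acceptance probability of resampling is $P_\theta(\mathrm X)$. For fixed $\theta$ we have $P_\theta(\mathrm X_\varepsilon)=\Theta(\varepsilon^d)$ as $\varepsilon\to0$.

Let $\Gamma$ be the group of orthogonal maps that preserve $K$. We call the cone *symmetric* if $\Gamma$ fixes no nonzero vector, and fixes no quadratic form other than the multiples of $\|z\|^2$. Centered balls, cubes and regular simplices have this property. The $\Gamma$-invariant Gaussians are then those with density proportional to

$$\exp(-as-bs^2-c\|z\|^2),\qquad a\in\mathbb R,\quad b,c>0. \tag{1}$$

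We call them *axial*.

After a rotation, the linear program $\min\sum_ix_i$ subject to $x\ge0$ is an instance with $K$ a regular simplex. Every Gaussian with equal mean coordinates and covariance $\sigma^2I$ is axial for it. For $d=2$, the symmetric cones are the wedges around the $s$-axis with any opening angle below $\pi$.

**Weight Schemes.** A *weight scheme* is a measurable function $W_t(x)=-L_t(s)$ of time and position, with polynomial growth in $s$, uniformly on compact time intervals. It is *monotone* if every $L_t$ is non-decreasing on $[0,\infty)$.

A rule that depends on the current or past parameters gives such a function when evaluated along its own trajectory. Monotone schemes therefore include the volume weight

$$W(x)=-\mu_{\rm Leb}[x'\in\mathrm X:f(x')\le f(x)]^{2/d} \tag{2}$$

of [1, 3], and the quantile weights $w(\bar P_{\theta(t)}[f\le f(x)])$ with $w$ bounded and non-increasing. The latter also describe the expected update of a finite population with non-increasing rank weights [2, Remark 2]. The function $w$ and a scalar learning rate may both vary with time.

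**Natural Gradient Flow.** Let $\bar l(\theta;x)$ be the log-likelihood of $\bar P_\theta$, and let $\tilde\nabla$ be the gradient in the Fisher metric of the truncated family. A *trajectory* is a locally absolutely continuous curve of nondegenerate Gaussians, defined for $0\le t<t_*\le\infty$, that satisfies almost everywhere

$$\dot\theta=\int_{\mathrm X}W_t(x)\,\tilde\nabla\bar l(\theta;x)\,\bar P_\theta(\mathrm dx). \tag{3}$$

This equation does not depend on the parameterization. The first part of the next lemma is the standard description of the natural gradient in an exponential family [9, 11].

**Lemma 1.** *Equation (3) is equivalent to*

$$\frac{\mathrm d}{\mathrm dt}\mathbb E[T]=-\operatorname{Cov}(T,L_t)\quad\text{for all polynomials }T\text{ of degree at most two.} \tag{4}$$

*If the density is written as proportional to $e^{-Q}$, then $\dot Q$ is, up to an additive constant, the orthogonal projection of $L_t$ onto these polynomials in $L^2(\bar P_\theta)$. On a symmetric cone, a trajectory that starts axial remains axial.*

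*Proof.* Write $Q=\langle\vartheta,S\rangle$, where $S$ lists the monomials of degrees one and two. The Fisher matrix is $F=\operatorname{Cov}(S,S)$, which is invertible. Equation (3) reads $\dot\vartheta=F^{-1}\operatorname{Cov}(S,L_t)$, and these are the coefficients of the projection. Since $\frac{\mathrm d}{\mathrm dt}\mathbb E[S]=-F\dot\vartheta$, it is equivalent to (4).

For the given function $L_t$, the right-hand side is locally Lipschitz in $\vartheta$, uniformly on compact time intervals. It also commutes with $\Gamma$. By uniqueness of solutions, $\Gamma$-invariance is preserved. ∎

## 3 Natural Gradient for Gaussian Distributions Truncated to a Cone

Throughout this section the cone is symmetric and $\theta$ is axial.

**Reduction to Three Moments.** Let $\omega$ be uniform on $K$ and put $u=\|\omega\|^2$. Let $\bar u$, $V$ and $U$ be the mean, the variance and the maximum of $u$. For $\alpha\ge0$ define

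$$Z(\alpha)=\mathbb E_\omega[e^{-\alpha u}],\qquad G(\alpha)=\bar u+Z'(\alpha)/Z(\alpha).$$

Then $G'(\alpha)$ is the variance of $u$ under the tilted density $e^{-\alpha u}/Z(\alpha)$, which is at least $e^{-\alpha U}$. Up to sign, $G''$ is the third central moment under the same density. Therefore

$$Ve^{-\alpha U}\le G'(\alpha)\le\min\{U^2,\ V+U^3\alpha\}. \tag{5}$$

Since $0$ is interior to $K$, the function $G$ increases from $G(0)=0$ to $G(\infty)=\bar u$.

Under $\bar P_\theta$, the coordinate $s$ has density

$$p(s)\propto s^{d-1}e^{-as-bs^2}Z(cs^2),\qquad s>0.$$

This density is log-concave, because marginals of log-concave densities are log-concave [12]. Moreover, $\mathbb E[\|z\|^2\mid s]=s^2(\bar u-G(cs^2))$.

Let $M_j=\mathbb E[s^j]$. A subscript $j$ on $\mathbb E$, $\Pr$ or $\operatorname{Cov}$ refers to the density $s^jp(s)/M_j$. Define

$$\nu=\bar u-\frac{\mathbb E\|z\|^2}{M_2}=\mathbb E_2[G(cs^2)]\in(0,\bar u).$$

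A small $\nu$ means that the Gaussian is nearly flat across the cone. For a function $L$, put

$$D_j=\mathbb E_{j+1}[L]-\mathbb E_j[L],\qquad \Delta=\operatorname{Cov}_2(G(cs^2),L)/\nu.$$

Applying (4) to $s$, $s^2$ and $\bar us^2-\|z\|^2$ gives, with $L=L_t$,

$$\frac{\mathrm d}{\mathrm dt}\ln M_1=-D_0,\qquad \frac{\mathrm d}{\mathrm dt}\ln M_2=-D_0-D_1,\qquad \frac{\mathrm d}{\mathrm dt}\ln\nu=-\Delta. \tag{6}$$

For a threshold function $L=\mathbb I\{s>\tau\}$, write $[k]=\iint_{0<r<\tau<y}k(r,y)\,p(r)p(y)\,\mathrm dr\,\mathrm dy$. Expanding the definitions gives

$$D_j=\frac{[(y-r)(ry)^j]}{M_jM_{j+1}},\qquad D_2+D_3=\frac{[(y^2-r^2)(ry)^2]}{M_2M_4},\qquad \Delta=\frac{[(G(cy^2)-G(cr^2))(ry)^2]}{\nu M_2^2}. \tag{7}$$

For a general non-decreasing $L$, Tonelli's theorem shows that $D_j$ and $\Delta$ are the integrals of these values against $\mathrm dL(\tau)$. In particular they are nonnegative, and a linear inequality between them need only be checked for thresholds.

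**An Inequality for Thresholds.** The exponent $\kappa$ comes from the following lemma, in which the factor $Z$ is absent.

**Lemma 2.** *Let $h(s)=e^{-as-bs^2}$ with $a\in\mathbb R$ and $b>0$. Compute $D_j$ from $p(s)\propto s^{d-1}h(s)$ and $L=\mathbb I\{s>\tau\}$, where $\tau>0$. Then, for $j\ge1$,*

$$D_{j+1}D_{j-1}\ge\frac{d+j}{d+j+1}\,D_j^2.$$

*Proof.* Let $I_j(a)=\int_0^\infty s^{d+j-1}h(s)\,\mathrm ds$ and $R_j=I_{j+1}I_{j-1}/I_j^2$, with $b$ fixed. We first show that

$$R_j\text{ is increasing in }a,\qquad R_j\le\frac{d+j}{d+j-1}. \tag{8}$$

These are known facts about parabolic cylinder functions. The monotonicity is due to Koch [8], and the bound is in Segura [10]. We include a short proof.

Work under the density proportional to $s^{d+j-2}h(s)$, with moments $\mu_i$, so that $R_j=\mu_2/\mu_1^2$. Put $\psi=s^2/\mu_2-2s/\mu_1$. Then $\partial_a\ln R_j=-\operatorname{Cov}(s,\psi)$.

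For $Y=as+2bs^2$, integration by parts gives $\operatorname{Cov}(Y,s^i)=i\mu_i$, so $\operatorname{Cov}(Y,\psi)=0$. Write $\psi=Y/(2b\mu_2)-ks$ for a constant $k$. Taking the covariance with $Y$ gives $k\mu_1=\operatorname{Var}(Y)/(2b\mu_2)>0$. Taking the covariance with $\psi$ gives $\operatorname{Var}(\psi)=-k\operatorname{Cov}(s,\psi)$. Hence $R_j$ is increasing. The bound in (8) is its limit as $a\to\infty$, since $I_j(a)\sim(d+j-1)!/a^{d+j}$.

In the formula (7) for $D_j$, substitute $ry=\tau\sigma$ and $r+y=\tau+\sigma+\ell$. Since $(r-\tau)(y-\tau)=-\tau\ell$, this maps $\{0<r<\tau<y\}$ bijectively onto $\{\sigma,\ell>0\}$. Moreover,

$$(y-r)\,\mathrm dr\,\mathrm dy=\tau\,\mathrm d\sigma\,\mathrm d\ell,\qquad h(r)h(y)=h(\tau+\ell)\,h(\sigma)\,e^{-2b\sigma\ell}.$$

It follows that

$$I_{j+1}(a)\,D_j=\tau^{d+j}\int_0^\infty h(\tau+\ell)\,\phi_j(\ell)\,\mathrm d\ell,\qquad \phi_j(\ell)=\frac{I_j(a+2b\ell)}{I_j(a)}.$$

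By (8), $\phi_{j+1}\phi_{j-1}/\phi_j^2=R_j(a+2b\ell)/R_j(a)\ge1$. The Cauchy–Schwarz inequality now yields $I_{j+2}I_jD_{j+1}D_{j-1}\ge I_{j+1}^2D_j^2$. The bound on $R_{j+1}$ in (8) completes the proof. ∎

To restore the factor $Z$, we need a tail estimate that is uniform in $\theta$.

**Lemma 3.** *Let $p$ be a positive log-concave density on $(0,\infty)$ with mean one. Let $\tau_0\ge8$ and $0\le\tau\le\tau_0$. Suppose that $y$ has density proportional to $p(y)\prod_{i=1}^k(y-y_i)$ on $(\tau,\infty)$, where $0\le k\le4$ and all $y_i\le\tau$. Then $y$ is stochastically dominated by $\tau_0$ plus a gamma variable with shape $5$ and rate $1/6$.*

*Proof.* By Markov's inequality, $p$ gives mass at least $1/2$ to $(0,2]$ and at most $1/4$ to $[4,8]$. So $p\ge1/4$ somewhere in the first interval and $p\le1/16$ somewhere in the second. By concavity, $\ln p$ has slope at most $-(\ln4)/8<-1/6$ beyond $8$.

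Each ratio $(y-\tau_0)/(y-y_i)$ is non-decreasing for $y>\tau_0$. Hence the ratio of $(y-\tau_0)_+^4e^{-y/6}$ to the given density is non-decreasing on $(\tau,\infty)$. This implies stochastic domination. ∎

Taking $\tau=k=0$ and rescaling, we obtain an absolute constant $A_0$ such that

$$1\le M_j/M_1^j\le A_0\qquad(0\le j\le6). \tag{9}$$

**The Main Inequality.** Define

$$k_2=\frac{d+1}{d+2},\qquad k_3=\frac{(d+1)^2}{(d+2)(d+3)},\qquad \gamma=k_2+k_3=\frac{2(d+1)}{d+3},\qquad \Lambda=2k_2+3k_3.$$

Then $\gamma<\Lambda<5$ and $\kappa=\gamma(d-1)/2$.

**Lemma 4.** *Let $\nu_0\in(0,\bar u)$. There is a constant $A$, depending only on $d$, $K$ and $\nu_0$, such that for every axial $\theta$ with $\nu\le\nu_0$ and every non-decreasing $L$ of polynomial growth,*

$$cM_1^2\le A\nu,\qquad (1+A\nu)\,\Delta\ge\gamma D_0+\Lambda(D_1-D_0). \tag{10}$$

*Proof.* Both claims are invariant under dilations of the cone, so we assume $M_1=1$. We may also assume $L=\mathbb I\{s>\tau\}$.

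*Step 1: $c$ and $\nu$ are comparable.* Put $\nu_1=(\nu_0+\bar u)/2$. By (5), there is a constant $B$ with $G^{-1}(v)\le Bv$ for $0\le v\le\nu_1$. Let $\delta=(1-\nu_0/\nu_1)^{1/2}$. Since $M_2\ge1$, we have $\Pr_2[s<\delta]\le\delta^2$, and so $\nu\ge(1-\delta^2)G(c\delta^2)$. Thus $G(c\delta^2)\le\nu\nu_1/\nu_0\le\nu_1$, which gives

$$c\le\frac{B\nu_1}{\nu_0\delta^2}\,\nu.$$

This is the first claim. Conversely, (5) and (9) give $\nu\le B'c$ with $B'=U^2A_0$. Set $\tau_0=\max\{8,\sqrt{6BB'}\}$.

*Step 2: $\tau>\tau_0$.* We have $c\tau_0^2\ge6B\nu$, so $G(c\tau_0^2)\ge\min\{6\nu,\nu_1\}$. Since $D_1\le\Pr_2[s>\tau]$,

$$\Delta=\Pr\nolimits_2[s>\tau]\left(\frac{\mathbb E_2[G(cs^2)\mid s>\tau]}{\nu}-1\right)\ge D_1\min\left\{5,\frac{\nu_1-\nu_0}{\nu}\right\}.$$

For $A\ge5/(\nu_1-\nu_0)$ this gives $(1+A\nu)\Delta\ge5D_1$. The second claim follows from $\gamma<\Lambda<5$ and $D_0,D_1\ge0$.

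*Step 3: $\tau\le\tau_0$.* Here $O(c)$ denotes a quantity bounded in absolute value by $c$ times a constant depending only on $d,K,\nu_0$. Let

$$\rho(s)=e^{-cUs^2}/Z(cs^2),\qquad\text{so that}\qquad e^{-cUs^2}\le\rho(s)\le1.$$

The density $p^\circ\propto p\rho$ has the form required in Lemma 2, with $b+cU$ in place of $b$. Its values of $D_j$ are

$$D_j^\circ=\frac{[(y-r)(ry)^j\rho(r)\rho(y)]}{\mathbb E[s^j\rho]\;\mathbb E[s^{j+1}\rho]}.$$

Let $k$ be one of the kernels $(y-r)(ry)^j$ with $0\le j\le3$, or the kernel $(y^2-r^2)(ry)^2$. Consider the probability density proportional to $k(r,y)p(r)p(y)$ on $0<r<\tau<y$. Lemma 3, applied conditionally on $r$, bounds the mean of $y^2$ under this density by a constant. Jensen's inequality therefore gives

$$[k\,e^{-2cUy^2}]=e^{O(c)}[k]. \tag{11}$$

In the same way, $\mathbb E[s^j\rho]=e^{O(c)}M_j$ for $0\le j\le4$. Since $e^{-2cUy^2}\le\rho(r)\rho(y)\le1$, we obtain $D_j^\circ=e^{O(c)}D_j$ for $0\le j\le3$.

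Put $q=D_1/D_0$. Lemma 2 with $j=1,2$ now yields

$$D_2\ge e^{O(c)}k_2q^2D_0,\qquad D_3\ge e^{O(c)}k_3q^3D_0. \tag{12}$$

Next we compare $\Delta$ with $D_2+D_3$. By (5) and (9),

$$G(cy^2)-G(cr^2)\ge Vc\,(y^2-r^2)\,e^{-cUy^2},\qquad \nu M_2\le VcM_4+U^3c^2M_6=e^{O(c)}VcM_4.$$

Together with (7) and (11), these give $\Delta\ge e^{O(c)}(D_2+D_3)$.

By Step 1, $c$ is at most a constant times $\nu$, and $\nu<\bar u$. The accumulated exponential factors are therefore at least $1/(1+A\nu)$ for a sufficiently large $A$. Using (12) and convexity in $q$,

$$(1+A\nu)\Delta\ge(k_2q^2+k_3q^3)D_0\ge\bigl(\gamma+\Lambda(q-1)\bigr)D_0.$$

This is the second claim. ∎

## 4 Study on a Conically Constrained Linear Problem

We begin with the weight used in [3]. For this weight the obstruction is elementary, and it needs neither symmetry nor small steps.

**Proposition 1.** *Let $K$ and the initial Gaussian be arbitrary. Perform exact natural gradient steps for the truncated family in the coordinates $(m,C)$, with weight (2) and any step-sizes that keep $C$ positive definite. Then $P_{\theta^t}(\mathrm X_\varepsilon)\le A\varepsilon^{d-1}$, with $A$ independent of $t$ and $\varepsilon$.*

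*Proof.* The sublevel set at height $s$ has volume $|K|s^d/d$, so $L$ is a multiple of $s^2$. By Lemma 1, the natural gradient changes $C^{-1}$ in the direction $e_1e_1^{\rm T}$. A step in $C$ is therefore a multiple of $Ce_1e_1^{\rm T}C$. By the Sherman–Morrison formula, such a step changes only the $(1,1)$ entry of $C^{-1}$.

Under $P_{\theta^t}$, the conditional covariance of $z$ given $s$ is thus constant in $t$, and the conditional density is uniformly bounded. Finally, $x\in\mathrm X_\varepsilon$ implies $z\in\varepsilon K$. ∎

Our main result limits what other monotone weights can gain.

**Theorem 1.** *Let the cone be symmetric and let $\theta(0)$ be axial. There is a constant $A_*$, depending only on $d$, $K$ and $\theta(0)$, such that every trajectory of every monotone weight scheme satisfies, for all $t<t_*$ and all $\varepsilon>0$,*

$$P_{\theta(t)}(\mathrm X)\le A_*M_1(t)^\kappa,\qquad P_{\theta(t)}(\mathrm X_\varepsilon)\le A_*\varepsilon^\kappa. \tag{13}$$

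*Consequently, if points are drawn from Gaussians on the trajectory, at times that may be chosen adaptively, then at least $\varepsilon^{-\kappa}/(2A_*)$ draws are needed to hit $\mathrm X_\varepsilon$ with probability $1/2$.*

*Proof.* By Lemma 1 the trajectory is axial. Since $\Delta\ge0$, (6) shows that $\nu$ is non-increasing. Lemma 4 thus applies at all times with $\nu_0=\nu(0)$. Define

$$\Psi=\ln\nu+A\nu-\gamma\ln M_1-\Lambda\ln\frac{M_2}{M_1^2}.$$

By (6) and (10),

$$\dot\Psi=-(1+A\nu)\Delta+\gamma D_0+\Lambda(D_1-D_0)\le0.$$

With (9) this gives $\nu\le e^{\Psi(0)}A_0^\Lambda M_1^\gamma$. The first part of (10) then gives $c\le A_1M_1^{\gamma-2}$ for a constant $A_1$.

Under the untruncated Gaussian (1), the density of $z$ is at most $(c/\pi)^{(d-1)/2}$. Hence, for a constant $A_2$,

$$P_\theta(\mathrm X_\varepsilon)\le|K|\,\varepsilon^{d-1}(c/\pi)^{(d-1)/2}\le A_2\,\varepsilon^{d-1}M_1^{\kappa-(d-1)}.$$

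Since $\kappa<d-1$, this proves the second bound in (13) when $\varepsilon\le2M_1$. Markov's inequality under $\bar P_\theta$ gives $P_\theta(\mathrm X)\le2P_\theta(\mathrm X_{2M_1})$, which proves the first bound. The first bound implies the second when $\varepsilon>2M_1$. The statement about draws follows from a union bound. ∎

The constant is uniform over all monotone schemes, including those designed with full knowledge of the problem and of $\varepsilon$. By the first bound in (13), once the mean error of the feasible samples is $\varepsilon$, each further feasible sample costs $\Omega(\varepsilon^{-\kappa})$ draws on average.

The optimum need not be a vertex.

**Corollary 1.** *Let $\mathrm X$ be symmetric, and minimize $s+\|x'\|^2$ over $(x,x')\in\mathrm X\times\mathbb R^{d'}$. Start from the product of an axial Gaussian and $\mathcal N(0,\sigma^2I)$. Use weights $-L_t(s+\|x'\|^2)$, with $L_t$ as in a monotone scheme. Then at every time a Gaussian draw is feasible with objective value at most $\varepsilon$ with probability at most $A_*\varepsilon^\kappa$.*

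*Proof.* The symmetry argument of Lemma 1, applied to $\Gamma\times O(d')$, preserves the product form. The moments of $x$ then satisfy (4) with the non-decreasing function $s\mapsto\mathbb E_{x'}[L_t(s+\|x'\|^2)]$. So the $x$-marginal is a trajectory to which Theorem 1 applies. ∎

In particular, every dimension above one has a convex quadratic problem with two linear constraints on which, from such a start, the cost is $\Omega(\varepsilon^{-3/5})$.

Next we show that the exponent cannot be increased. Lemma 2 becomes an equality for the exponential densities, $b=0$ and $a>0$. These lie on the boundary of the truncated Gaussian family, as is well known on the half-line [5]. Our construction holds the trajectory near this boundary by truncation selection.

**Theorem 2.** *Let the cone be symmetric, let $\theta(0)$ be axial, and let $\kappa'>\kappa$. There is a monotone weight scheme whose trajectory exists for all $t\ge0$, along which $M_1(t)\to0$ exponentially and $P_{\theta(t)}(\mathrm X)=\Omega(M_1(t)^{\kappa'})$. In particular, $\sup_tP_{\theta(t)}(\mathrm X_\varepsilon)=\Omega(\varepsilon^{\kappa'})$ as $\varepsilon\to0$.*

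*Proof.* *Step 1: choice of the threshold.* For $a>0$, put $\xi=b/a^2$ and $\chi=c/a^2$. By Lemma 1 and a dilation, the choice $L=\mathbb I\{as>\tau\}$ gives

$$(\dot a/a,\ \dot b/a^2,\ \dot c/a^2)=(v_1,v_2,v_3)(\xi,\chi,\tau).$$

Here the $v_i$ are the coefficients of $s$, $s^2$ and $\|z\|^2$ in the projection of $\mathbb I\{s>\tau\}$, taken under the density proportional to $\exp(-s-\xi s^2-\chi\|z\|^2)$ on $\mathrm X$. The factor $e^{-s}$ allows differentiation under the integrals, so the $v_i$ are $C^1$ on $\{\xi\ge0,\ \chi\ge0,\ \tau>0\}$.

At $\xi=\chi=0$, the variable $s$ is gamma distributed with shape $d$ and is independent of $z/s$. Then $\|z\|^2-\bar us^2$ is orthogonal to all functions of $s$, so $v_3=0$. Integration by parts gives

$$D_j=e^{-\tau}\tau^{d+j}/(d+j)!.$$

The values $D_0$ and $D_1$ do not change when $L$ is replaced by its projection. Hence $D_j=v_1+2(d+j+1)v_2$ for $j=0,1$, and

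$$2v_2=D_1-D_0=D_0\left(\frac{\tau}{d+1}-1\right).$$

This has a simple zero at $\tau=d+1$. The implicit function theorem gives a $C^1$ function $\tau(\xi,\chi)$ on a small square $[0,\iota]^2$, with $\tau(0,0)=d+1$ and $v_2=2\xi v_1$. With this threshold, $\dot\xi=0$.

*Step 2: estimates on the square.* Let $(\xi,\chi)\to(0,0)$ with $\chi>0$. By (5), $G(\chi s^2)/\chi$ tends to $Vs^2$ and is bounded by $U^2s^2$. Dominated convergence shows that $\nu/\chi\to V(d+2)(d+3)$. It also shows that $\Delta/D_0$ tends to the value of $(D_2+D_3)/D_0$ at $(0,0,d+1)$, which is $k_2+k_3=\gamma$.

Put $\gamma'=2\kappa'/(d-1)>\gamma$. Decrease $\iota$ so that the following hold on the part of the square with $\chi>0$:

- $D_0$ is bounded below by a positive constant;
- $\Delta\le\gamma'D_0$;
- $\nu/\chi$ varies by a factor of at most two.

*Step 3: the scheme.* Let $(a_0,b_0,c_0)$ be the initial parameters. Choose $a_1>\max\{a_0,0\}$ with $\iota a_1^2\ge\max\{b_0,4c_0\}$. For $0\le t\le1$, use the non-decreasing function

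$$L(s)=(a_1-a_0)s+(\iota a_1^2-b_0)s^2.$$

It is its own projection, so at time one we have $a=a_1$, $\xi=\iota$ and $\chi\le\iota/4$.

For $t>1$, use $L_t=\mathbb I\{as>\tau(\iota,\chi)\}$. Then $\xi=\iota$ persists, and $\chi$ solves the scalar $C^1$ equation $\dot\chi=v_3-2\chi v_1$. Since $\nu$ is non-increasing, $\chi$ stays at most $\iota/2$. Since $\Delta\le\gamma'D_0\le\gamma'$, it cannot reach zero in finite time. Also $\dot a/a=v_1$ is bounded. The trajectory therefore exists for all time. By (6), $M_1$ decays exponentially and $\nu=\Omega(M_1^{\gamma'})$.

Integrating the Gaussian density over the cone gives

$$P_\theta(\mathrm X)=|K|\,\pi^{-d/2}\,\xi^{1/2}e^{-1/(4\xi)}\,\chi^{(d-1)/2}\int_0^\infty s^{d-1}e^{-s-\xi s^2}Z(\chi s^2)\,\mathrm ds.$$

Since $\xi=\iota$ and $\chi\le\iota$, this is $\Omega(\chi^{(d-1)/2})=\Omega(M_1^{\kappa'})$. For the last claim, choose $t$ with $M_1(t)=\varepsilon/2$ and apply Markov's inequality. ∎

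The constants in Theorem 2 depend on $\kappa'$, and we do not claim that the endpoint $\kappa$ is attained.

Finally, monotonicity cannot be dropped from Theorem 1.

**Proposition 2.** *Let the cone be symmetric and let $\theta(0)=(m,C)$ be axial. There is a weight scheme, necessarily non-monotone, whose trajectory is $(e^{-t}m,e^{-2t}C)$. Along it, $P_{\theta(t)}(\mathrm X)$ is constant.*

*Proof.* The functions $1$, $s$, $s^2$ and $s^2G(cs^2)$ are linearly independent, because the last is asymptotic to $Vcs^4$ at zero. So there is a function $L$ in their span such that, at $\theta(0)$,

$$\operatorname{Cov}(s,L)=M_1,\qquad\operatorname{Cov}(s^2,L)=2M_2,\qquad\operatorname{Cov}(s^2G(cs^2),L)=2\nu M_2.$$

The last two equations imply $\operatorname{Cov}(\|z\|^2,L)=2\,\mathbb E\|z\|^2$. Averaging over $\Gamma$, we obtain $\operatorname{Cov}(T,L)=i\,\mathbb E[T]$ for every homogeneous polynomial $T$ of degree $i\in\{1,2\}$.

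Set $L_t(s)=L(e^ts)$. Along the stated curve, both $\mathbb E[T]$ and $\operatorname{Cov}(T,L_t)$ equal $e^{-it}$ times their initial values, so (4) holds. The acceptance probability is constant because $\mathrm X$ is invariant under dilations. By Theorem 1, the scheme is not monotone. ∎

## 5 Summary and Discussion

We have determined the best exponent that monotone weights can achieve for the truncated-Gaussian natural gradient flow, when it minimizes the axial coordinate of a symmetric cone from an axial start. The exponent is $(d^2-1)/(d+3)$, compared with $d$ for a fixed Gaussian. Thus the combination of linear convergence and bounded resampling cost obtained in [3] does not carry over to all problems with two linear constraints, however the monotone weights are chosen. Since the flow is affine invariant, every initial Gaussian is subject to Theorem 1 on some linear program with $d$ constraints.

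Theorem 1 has three restrictions. First, it counts Gaussian draws, which are constraint evaluations when the constraints are a black box. It does not bound objective evaluations, and explicit constraints may permit other ways of sampling $\bar P_\theta$. Second, it concerns the flow, so it does not cover finite learning rates or sampling noise. Third, it assumes an axial start. Proposition 1 allows finite steps and arbitrary starts, but only for the weight (2).

The best exponent for off-axis starts, and for the stochastic algorithm with a fixed learning rate, remains open. The weights in Proposition 2 are computed from the geometry of the cone. It would be of interest to know whether comparable non-monotone weights can be learned from the observed rejections.

## References

1. Akimoto, Y.: Analysis of a natural gradient algorithm on monotonic convex-quadratic-composite functions. In: GECCO, pp. 1293–1300 (2012)
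2. Akimoto, Y., Auger, A., Hansen, N.: Convergence of the continuous time trajectories of isotropic evolution strategies on monotonic $C^2$-composite functions. In: PPSN XII, pp. 42–51 (2012)
3. Akimoto, Y., Shirakawa, S.: Natural gradient approach for linearly constrained continuous optimization. In: PPSN XIII, LNCS 8672, pp. 252–261 (2014)
4. Arnold, D.V.: On the behaviour of the $(1,\lambda)$-ES for a conically constrained problem. In: GECCO, pp. 423–430 (2013)
5. del Castillo, J.: The singly truncated normal distribution: a non-steep exponential family. Annals of the Institute of Statistical Mathematics 46, 57–66 (1994)
6. Chotard, A., Auger, A., Hansen, N.: Markov chain analysis of cumulative step-size adaptation on a linear constrained problem. arXiv:1510.04409 (2015)
7. Kimura, R., Akimoto, Y.: Beyond IGO-flow: toward convergence analysis of IGO in continuous spaces. arXiv:2606.17523 (2026)
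8. Koch, T.: Universal bounds and monotonicity properties of ratios of Hermite and parabolic cylinder functions. arXiv:1905.10274 (2019)
9. Malagò, L., Matteucci, M., Pistone, G.: Towards the geometry of estimation of distribution algorithms based on the exponential family. In: FOGA, pp. 230–242 (2011)
10. Segura, J.: On bounds for solutions of monotonic first order difference-differential systems. Journal of Inequalities and Applications 2012, 65 (2012)
11. Ollivier, Y., Arnold, L., Auger, A., Hansen, N.: Information-geometric optimization algorithms: a unifying picture via invariance principles. Journal of Machine Learning Research 18(18), 1–65 (2017)
12. Prékopa, A.: On logarithmic concave measures and functions. Acta Scientiarum Mathematicarum (Szeged) 34, 335–343 (1973)
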